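# Two Hidden Layers Are Necessary and Sufficient for Flow Maps to Escape the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step flow-based models are meant to replace a long chain of network evaluations by a single one. Existing guarantees that avoid the curse of dimensionality approximate the flow map by an unrolled ODE solver, whose depth grows with the required accuracy. We show that unrolling is unnecessary. Let the data lie on a set of covering dimension $d$, up to Gaussian noise of any level $\sigma\in[0,1]$. Then the flow map is approximated to accuracy $\varepsilon$ by a network with two hidden layers and $\exp\{(d\log(1/\varepsilon))^{O(1)}\}$ neurons, a number independent of the ambient dimension $D$ and of $\sigma$. This depth is optimal: one hidden layer can require $2^{\Omega(D)}$ neurons even for data near a smooth curve. At a fixed noise level, polynomial width suffices at a depth independent of $\varepsilon$ and $D$. We also show that minimizers of the self-distillation objective recover the two-layer representation.

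## 1 Introduction

A flow-based model turns Gaussian noise into data by integrating an ODE, at the price of one network evaluation per step. Consistency models (Song et al., 2023), mean flows (Geng et al., 2025) and self-distillation (Boffi et al., 2025) train a network to output the solution of this ODE, the *flow map*, at once. They presuppose that the flow map can be computed with much less sequential work than a solver performs. A simple generator of the data distribution is not enough for this, because the training objectives single out the flow map among all generators.

Yakovlev (2026) proved that self-distillation escapes the curse of dimensionality when the data come from a $d$-dimensional $\beta$-Hölder surface with Gaussian noise of level $\sigma>0$. The generator in that analysis is Heun's method written as a residual network. For $n$ samples it evaluates about $\sigma^{-2}n^{\beta/(5\beta+2d)}$ subnetworks one after another, and the error bounds contain a factor $\exp\{O(\sigma^{-4})\}$. Its sequential cost is therefore that of a multi-step sampler. General approximation theorems give fixed depth, but with width exponential in $D$. This leaves the premise of one-step generation open:

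> *Can a network of fixed depth compute the flow map without the curse of dimensionality?*

Low intrinsic dimension does not obviously help. The input of the flow map is full-dimensional noise. Even for a curve, the output can depend on every direction that the curve spans, and it can become discontinuous as $\sigma\to0$.

**Contributions.** We answer the question and determine the smallest depth that works.

1. Two hidden layers suffice, with width quasi-polynomial in $1/\varepsilon$ and independent of $D$ and $\sigma$ (Theorems 3.2 and 3.3). Only a covering number bound is assumed, and noiseless data are included.
2. One hidden layer does not suffice. For a smooth curve, it can need $2^{D/3}$ neurons to reach inverse polynomial accuracy (Theorem 3.4).
3. At fixed $\sigma>0$, every bounded distribution admits polynomial width at depth $O(\sigma^{-2})$ (Theorem 3.5).
4. Restricting self-distillation to generators with two hidden layers loses nothing relative to exact integration of the learned velocity (Theorem 3.6).

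**Notation.** We write $\gamma=\mathcal N(0,I_D)$, and $\mathcal B(0,1)$ is the closed unit ball. The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable or of a function under $\gamma$. Constants in $\lesssim$ and $O(\cdot)$ are absolute.

### 1.1 Other Related Works

**Approximation of scores and velocities.** Yakovlev and Puchkin (2025) and Hao and Ji (2026) approximate the score and the velocity under the noisy surface model. Closest to our method, Gatmiry et al. (2025) and Chen et al. (2025) approximate the score of a Gaussian mixture by piecewise polynomials of low degree. These results concern the vector field. Composing such approximations along a solver multiplies their degrees, so it does not give a shallow flow map.

**Sequential cost of sampling.** Picard iteration parallelizes diffusion sampling, with a number of rounds that grows with the accuracy (Shih et al., 2023; Chen et al., 2024). Kou and Wang (2026) prove lower bounds on the number of rounds with a score oracle. Those bounds do not apply to a network whose weights depend on the target. Gao et al. (2026) study distillation through compositions of short-time maps, with errors amplified by a Grönwall factor. Dogariu and Bruna (2026, Question 4) ask how depth should be divided between solver steps and the network. We know of no earlier fixed-depth bound for these flow maps that avoids the curse of dimensionality.

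**Depth separation.** Eldan and Shamir (2016) and Daniely (2017) separated one hidden layer from two. Our lower bound uses Daniely's decomposition into spherical harmonics. Its new part is the realization of a hard function by the flow of a curve.

## 2 Preliminaries and notations

**Stochastic interpolants.** Let $\mu$ be a probability measure on $\mathcal B(0,1)\subset\mathbb R^D$ and let $\sigma\in[0,1]$. The target $\mathsf p^*$ is the law of $X_1=Y+\sigma Z$, where $Y\sim\mu$ and $X_0,Z\sim\gamma$ are independent. We use the linear interpolant $X_t=(1-t)X_0+tX_1$. Its velocity is $b^*(y,t)=\mathbb E[\dot X_t\mid X_t=y]$, and $\Psi^*_{0,t}$ is the flow of $b^*$ started at time $0$. The *flow map* is $\Psi^*=\Psi^*_{0,1}$. For $\sigma=0$ it is defined as the $L^2(\gamma)$ limit as $t\to1$, which exists under Assumption 3.1 below (see Appendix C).

It is convenient to use the signal-to-noise ratio as time. Put
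$$\tilde\alpha_t=\sqrt{(1-t)^2+t^2\sigma^2},\qquad \lambda(t)=t/\tilde\alpha_t,\qquad \Lambda=1/\sigma,$$
and define the posterior and the denoiser by
$$\pi_{\lambda,w}(dy)\propto e^{\lambda\langle w,y\rangle-\lambda^2\|y\|^2/2}\mu(dy),\qquad m_\lambda(w)=\int y\,\pi_{\lambda,w}(dy).$$

**Proposition 2.1.** *Let $w_\lambda(x)$ solve $\partial_\lambda w_\lambda=m_\lambda(w_\lambda)$ with $w_0=x$. Then $w_\lambda(X_0)$ has the law of $\lambda Y+Z$. Every absolutely continuous path $\Psi_{0,t}=\tilde\alpha_t\widehat w_{\lambda(t)}$ satisfies*
$$\partial_t\Psi_{0,t}-b^*(\Psi_{0,t},t)=\tilde\alpha_t\dot\lambda(t)\big[\partial_\lambda\widehat w_\lambda-m_\lambda(\widehat w_\lambda)\big]_{\lambda=\lambda(t)},\qquad \dot\lambda(t)=\frac{1-t}{\tilde\alpha_t^3}.\tag{1}$$
*In particular $\Psi^*_{0,t}=\tilde\alpha_tw_{\lambda(t)}$, and for $\sigma>0$,*
$$\Psi^*(x)=\sigma x+\sigma\int_0^\Lambda m_\lambda(w_\lambda(x))\,d\lambda.\tag{2}$$

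This standard change of variables is checked in Appendix A.1. Other interpolant coefficients only change the clock and the scaling, and give the same $\Psi^*$.

**Self-distillation.** For a velocity $b$ and a family $(\Psi_{0,t})$, the objective studied by Yakovlev (2026) is
$$\frac1n\sum_{i=1}^n\ell_{FM}(b,X_1^{(i)})+R(b,\Psi).\tag{3}$$
Here $X_1^{(1)},\dots,X_1^{(n)}$ are the observations, and
$$\ell_{FM}(b,y)=\int_0^1\mathbb E\big[\|b(X_t,t)-\dot X_t\|^2\mid X_1=y\big]dt,\qquad R(b,\Psi)=\int_0^1\big\|\partial_t\Psi_{0,t}-b(\Psi_{0,t},t)\big\|_2^2\,dt.$$

**Neural networks.** A *feature map* with $L$ hidden layers and width $W$ is a composition $\phi$ of $L$ maps $v\mapsto\varrho(\Theta v+b)$, each with at most $W$ outputs. The class $\mathsf{NN}(L,W)$ consists of the maps $x\mapsto C\phi(x)$, where $C$ is a matrix. Such a network has $O(DW+LW^2)$ parameters. Our upper bounds hold for both $\varrho=\mathrm{ReLU}$ and $\varrho=\mathrm{GELU}$. The term $\sigma x$ in (2) is carried by a skip connection.

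**Polynomial decision trees.** A *polynomial decision tree* is a binary tree whose internal nodes query whether $p(x)\ge0$, for a polynomial $p$ that depends on the node. Each leaf carries a polynomial map, whose value at $x$ is the output. The *degree* of the tree is the largest degree of these polynomials.

## 3 Results

### 3.1 Assumptions

Let $\mathcal N(r)$ be the least number of closed balls of radius $r$ that cover the support of $\mu$.

**Assumption 3.1.** *There are $d_*\ge1$ and $A\ge e$ such that $\mathcal N(r)\le(A/r)^{d_*}$ for all $r\in(0,1]$.*

The relaxed manifold assumption of Yakovlev (2026, Assumption 3.1) is a special case. There $Y=g^*(U)$, with $U$ uniform on $[0,1]^d$ and every coordinate of $g^*$ in the $\beta$-Hölder ball of radius $H$. Covering the cube gives $d_*=d/(\beta\wedge1)$ and $A=e(1+Hd\sqrt D)$. The factor $\sqrt D$ is absent if the Hölder norm is measured in the Euclidean norm.

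For general $\mu$ we use the resolvability bound on mutual information (Yang and Barron, 1999),
$$\mathcal I(\lambda)=\inf_{r>0}\{\log\mathcal N(r)+\lambda^2r^2\}.$$
It is nondecreasing and at most $\lambda^2$. It is at most $\log M$ if $\mu$ has $M$ atoms. Under Assumption 3.1 it is at most $1+d_*\log(A\lambda)$ for $\lambda\ge1$.

### 3.2 Flow map approximation with two hidden layers

**Theorem 3.2 (two hidden layers suffice).** *Under Assumption 3.1, for every $\sigma\in[0,1]$ and $\varepsilon\in(0,1/2]$ there is $F\in\mathsf{NN}(2,W)$ with*
$$\|\sigma\,\mathrm{id}+F-\Psi^*\|_2\le\varepsilon,\qquad \log W\lesssim\big(d_*\log(A/\varepsilon)\big)^{O(1)}.$$
*The logarithm of the largest weight obeys the same bound as $\log W$.*

Thus the number of neurons depends on neither $D$ nor $\sigma$, and the number of parameters is linear in $D$. Appendix C derives the theorem from the next result, which covers every bounded distribution and the whole trajectory.

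**Theorem 3.3 (approximation of the trajectory).** *Let $\mu$ be any probability measure on $\mathcal B(0,1)$, let $\sigma\in(0,1]$ and $\varepsilon\in(0,1/2]$. There are a feature map $\phi$ with two hidden layers and an absolutely continuous family of matrices $C_t$, with $C_0=0$, such that*
$$\Psi_{0,t}(x)=\tilde\alpha_tx+C_t\phi(x)\tag{4}$$
*satisfies*
$$\mathbb E\sup_{0\le t\le1}\|\Psi_{0,t}(X_0)-\Psi^*_{0,t}(X_0)\|^2\le\varepsilon^2,\qquad R(b^*,\Psi)\le\varepsilon^2.$$
*The logarithms of the width and of the largest weight are $\lesssim\big(1+\mathcal I(1/\sigma)+\log\frac1{\sigma\varepsilon}\big)^{O(1)}$.*

For example, for a mixture of $M$ Gaussians with covariance $\sigma^2I_D$ and means in the unit ball, the width is quasi-polynomial in $M/(\sigma\varepsilon)$. No separation of the means is needed.

Appendix B contains the proof. Its core is that the flow map is close to a polynomial decision tree of polylogarithmic depth and degree. Over a short time step the flow is a low-degree polynomial, but composing steps multiplies degrees. To prevent this, we write the state as a series whose $k$-th term has degree proportional to $k$ and size at most $3^{-k}$.

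Each step enlarges the terms. However, the denoiser sees a vector only through its inner products with differences of data points, and Euclidean balls have small entropy in that seminorm. A few queries therefore locate each new term up to a small remainder. Moving the located part into the constant term restores the decay of the series, and the degree does not grow from step to step. The first hidden layer then evaluates all queries, and the second selects the leaf.

### 3.3 A lower bound for one hidden layer

**Theorem 3.4 (one hidden layer does not suffice).** *For each $\beta>0$ there is $C_\beta$ such that the following holds for all large $D$. There are a smooth curve $g^*:[0,1]\to\mathcal B(0,1)$, with coordinates in the unit $\beta$-Hölder ball, and a noise level $\sigma\in[D^{-C_\beta},1)$, such that the flow map for $Y=g^*(U)$ satisfies*
$$\|\Theta\,\mathrm{id}+F-\Psi^*\|_2\ge D^{-C_\beta}$$
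*for every matrix $\Theta$ and every $F\in\mathsf{NN}(1,2^{D/3})$. The weights are arbitrary, and the activation may be any continuous function.*

See Appendix D for the proof. For the same target and any inverse polynomial accuracy, Theorem 3.2 gives two hidden layers of width $\exp\{(\log D)^{O(1)}\}$ when $\beta$ is fixed. The law of $g^*(U)$ itself is generated by a function of one Gaussian coordinate. The obstruction thus comes from the flow map, and not from the distribution.

### 3.4 Polynomial width at a fixed noise level

If exponential dependence on $\sigma^{-2}$ is allowed, as in Yakovlev (2026), the width can be made polynomial without any assumption on dimension.

**Theorem 3.5.** *Let $\mu$ be any probability measure on $\mathcal B(0,1)$, let $\sigma\in(0,1]$ and $\varepsilon\in(0,1/2]$. There is $F\in\mathsf{NN}(L,W)$ with*
$$\|\sigma\,\mathrm{id}+F-\Psi^*\|_2\le\varepsilon,\qquad L\lesssim\sigma^{-2},\qquad W\le\big(e^{\sigma^{-2}}/\varepsilon\big)^{O(1)}.$$

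The proof is in Appendix E. The depth of the entire generator is within the bound that Yakovlev (2026, Theorem 3.6) gives for a single one of its polynomially many sequential subnetworks.

### 3.5 Flow map estimation

Fix $\sigma\in(0,1]$. Let $\mathcal M$ be any family of measures on $\mathcal B(0,1)$ that satisfy Assumption 3.1 with common constants. For $\nu\in\mathcal M$, let $b_\nu$ and $\Psi^\nu$ be the velocity and the flow map of $\mathsf p_\nu=\nu*\mathcal N(0,\sigma^2I_D)$. If $\nu$ has finite support, the nonlinear part of $b_\nu$ is one softmax layer.

**Theorem 3.6.** *Let $\varepsilon\in(0,1/2]$ and $\kappa=d_*\log(A/(\sigma\varepsilon))$. There are $\eta=e^{-O(\kappa^2)}\le\varepsilon^2$ and $W$ with $\log W\lesssim\kappa^{O(1)}$ such that the following holds for every sample. Suppose that $(\widehat\nu,\widehat\Psi)$ minimizes (3) up to $\eta$, over velocities $b_\nu$ with $\nu\in\mathcal M$ and maps (4) with two hidden layers of width $W$. Then $\widehat\nu$ minimizes the empirical flow matching risk over $\mathcal M$ up to $2\eta$, and*
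$$\|\widehat\Psi_{0,1}-\Psi^{\widehat\nu}\|_2\le\varepsilon,\qquad W_2\big(\mathrm{Law}(\widehat\Psi_{0,1}(X_0)),\mathsf p^*\big)\le W_2(\mathsf p_{\widehat\nu},\mathsf p^*)+\varepsilon.$$

We prove this in Appendix F. With $\varepsilon=1/n$, the shallow generator inherits the Wasserstein guarantees of near-minimizers of the flow matching risk over $\mathcal M$. Its width has no statistical cost, because $R$ does not involve the observations.

## 4 Conclusion

For data of low intrinsic dimension, the flow map does not need a number of sequential steps that grows with the accuracy. Two hidden layers avoid the curse of dimensionality at every noise level, and one hidden layer does not. These are statements about depth, not about total arithmetic cost or the success of gradient training. The exponent in Theorem 3.2 is large and has not been optimized. We do not know whether polynomial width is possible at fixed depth uniformly in $\sigma$.

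## A Proofs of supporting propositions

### A.1 Proof of Proposition 2.1

Differentiation gives $\nabla m_\lambda(w)=\lambda\,\mathrm{Cov}(\pi_{\lambda,w})$, so
$$\|m_\lambda\|\le1,\qquad\|\nabla m_\lambda\|\le\lambda.\tag{5}$$
The laws of $\lambda Y+Z$ solve the continuity equation with velocity $m_\lambda(w)=\mathbb E[Y\mid\lambda Y+Z=w]$. By (5) the solution is unique, which proves the first claim. Gaussian conditioning, as in Yakovlev (2026, Proposition 3.3), gives
$$b^*(y,t)=\frac{\dot{\tilde\alpha}_t}{\tilde\alpha_t}\,y+\frac{1-t}{\tilde\alpha_t^2}\,m_{\lambda(t)}(y/\tilde\alpha_t).$$
Identity (1) now follows from the chain rule. ∎

### A.2 Posterior moments

Bounds on the posterior spread through covering numbers are familiar from diffusion sampling (Li and Yan, 2024). We need the following version.

Fix $\lambda$ and put $V=\lambda Y+Z$. Given $V$, draw $Y'\sim\pi_{\lambda,V}$ independently of $Y$. Let $\varphi_y$ be the density of $\mathcal N(\lambda y,I_D)$ and let $p_\lambda=\int\varphi_y\,\mu(dy)$. Set $\imath=\log(\varphi_Y/p_\lambda)(V)$ and $\imath'=\log(\varphi_{Y'}/p_\lambda)(V)$. These two variables have the same law.

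**Lemma A.1.** *We have $\mathbb Ee^{-\imath}=1$, $\ \mathbb Ee^{\imath/2}\le e^{\mathcal I(\lambda)/2}$ and $\ \mathbb Ee^{\lambda^2\|Y-Y'\|^2/24}\le e^{\mathcal I(\lambda)/3}$.*

*Proof.* The first identity is immediate. Let $q$ be the average of $\varphi_c$ over the centers $c$ of a minimal $r$-cover. Since $\int\varphi_y^2/\varphi_c=e^{\lambda^2\|y-c\|^2}$,
$$\int\varphi_y^2/q\le\mathcal N(r)e^{\lambda^2r^2}\quad\text{for all }y\in\operatorname{supp}\mu.\tag{6}$$
Write $e^{\imath/2}=(\varphi_Y/q)^{1/2}(q/p_\lambda)^{1/2}$, apply Cauchy–Schwarz and optimize over $r$. This gives the second bound.

The triple $(Y,Y',V)$ has density $\varphi_y\varphi_{y'}/p_\lambda$ with respect to $\mu\otimes\mu\otimes dv$, and $\int\sqrt{\varphi_y\varphi_{y'}}=e^{-\lambda^2\|y-y'\|^2/8}$. Hence
$$\mathbb E\exp\{\lambda^2\|Y-Y'\|^2/8-\imath/2-\imath'/2\}=1.$$
Hölder's inequality with three exponents equal to $3$ gives the last bound. ∎

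### A.3 Stability

The *defect* of an absolutely continuous path $\widehat w$ on $[0,\lambda']\subset[0,\Lambda]$ is
$$\Delta=\int_0^{\lambda'}\|\partial_\lambda\widehat w_\lambda-m_\lambda(\widehat w_\lambda)\|\,d\lambda.$$
If $\widehat w_0=x$, then (5) and Grönwall's lemma give
$$\sup_\lambda\|\widehat w_\lambda-w_\lambda(x)\|\le e^{\Lambda^2/2}\Delta.\tag{7}$$
For most $x$ a smaller factor suffices.

**Lemma A.2.** *For $\delta\in(0,1)$ there are a set of $\gamma$-measure at least $1-\delta$ and a number*
$$0\le\Gamma\lesssim\big(1+\mathcal I(\Lambda)+\log(1/\delta)\big)\log(e\Lambda)$$
*with the following property. If $x$ is in this set, $\widehat w_0=x$ and $e^\Gamma\Delta<1$, then $\sup_\lambda\|\widehat w_\lambda-w_\lambda(x)\|\le e^\Gamma\Delta$.*

*Proof.* Put $\rho(y)=\lambda\|y-m_\lambda(w_\lambda)\|$ and $G_\lambda=\int e^{\rho^2/24}d\pi_{\lambda,w_\lambda}$. Proposition 2.1, Jensen's inequality and Lemma A.1 give $\mathbb EG_\lambda\le e^{\mathcal I(\Lambda)/3}$.

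Let $\|u\|\le1$. The measure $\pi_{\lambda,w_\lambda+u}$ is the tilt of $\pi_{\lambda,w_\lambda}$ by $e^{\lambda\langle u,y-m_\lambda(w_\lambda)\rangle}\le e^\rho$. Its normalizing constant is at least $1$, by Jensen's inequality. Since $\rho\le12+\rho^2/48$, we get $\int e^{\rho^2/48}d\pi_{\lambda,w_\lambda+u}\le e^{12}G_\lambda$. Therefore
$$\|\nabla m_\lambda(w_\lambda+u)\|\le\frac1\lambda\int\rho^2\,d\pi_{\lambda,w_\lambda+u}\le\frac{48(12+\log G_\lambda)}{\lambda}.$$
If $\Lambda>1$, apply Jensen's and Markov's inequalities to the average of $\log G_\lambda$ under $d\lambda/(\lambda\log\Lambda)$ on $[1,\Lambda]$. This average is at most $\mathcal I(\Lambda)/3+\log(1/\delta)$ with probability at least $1-\delta$. On $[0,1]$ use (5).

On this event, the Lipschitz constant of $m_\lambda$ on the unit ball around $w_\lambda$ has integral at most $\Gamma$. Grönwall's lemma gives the claimed bound until $\widehat w$ first leaves that ball. As $e^\Gamma\Delta<1$, it never does. ∎

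### A.4 Reduction to finitely many atoms

The next lemma is an instance of Maurey's sampling argument (see Barron, 1993).

**Lemma A.3.** *For every $M$ there are $y_1,\dots,y_M\in\operatorname{supp}\mu$ with the following property. Let $\tilde\mu$ be a probability measure on $\mathcal B(0,1)$ within total variation distance $\tau$ of $\frac1M\sum_i\delta_{y_i}$. Then the defect on $[0,\Lambda]$ of its flow $\tilde w(X_0)$, relative to $\mu$, satisfies*
$$\mathbb E\Delta\le2\Lambda\sqrt{e^{\mathcal I(\Lambda)}/M}+4\Lambda\tau.$$

*Proof.* Since $\tilde w_\lambda(X_0)$ has density $\tilde p_\lambda$,
$$\mathbb E\Delta=\int_0^\Lambda\!\!\int\|\tilde m_\lambda-m_\lambda\|\tilde p_\lambda\le\int_0^\Lambda\!\!\int\big(\|\tilde m_\lambda\tilde p_\lambda-m_\lambda p_\lambda\|+|\tilde p_\lambda-p_\lambda|\big).$$
Both $\tilde p_\lambda=\int\varphi_y\,d\tilde\mu$ and $\tilde m_\lambda\tilde p_\lambda=\int y\varphi_y\,d\tilde\mu$ are linear in $\tilde\mu$. Replacing $\tilde\mu$ by the empirical measure thus changes the right side by at most $4\Lambda\tau$.

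Now draw the $y_i$ independently from $\mu$. By the inequality $\int\|h\|\le(\int\|h\|^2/q)^{1/2}$ and (6), each of the two spatial integrals has expectation at most $\sqrt{e^{\mathcal I(\Lambda)}/M}$. Fix a realization at which the total is at most its expectation. ∎

## B Proof of Theorem 3.3

Let $\mathcal H=L^2([0,\Lambda],d\lambda/\Lambda;\mathbb R^D)$. We approximate the function
$$f:\mathbb R^D\to\mathcal H,\qquad f_\lambda(x)=m_\lambda(w_\lambda(x)).$$
Put $\kappa=1+\mathcal I(\Lambda)+\log(\Lambda/\varepsilon)$.

**Passing to a finite mixture.** Use Lemma A.2 with $\delta=\varepsilon^2$, so that $\Gamma\lesssim\kappa^2$. Take the empirical measure of Lemma A.3, and let $\tilde f$ be its counterpart of $f$. On the set of Lemma A.2, if $e^\Gamma\Delta<1$, then
$$\|f-\tilde f\|_{\mathcal H}^2\le\frac2\Lambda\int_0^\Lambda\|f_\lambda-\tilde f_\lambda\|\,d\lambda\le2\Delta+2\Lambda\sup_\lambda\|w_\lambda-\tilde w_\lambda\|\le4\Lambda e^\Gamma\Delta.$$
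The resulting bound is trivial if $e^\Gamma\Delta\ge1$. Hence $\mathbb E\|f-\tilde f\|_{\mathcal H}^2\le5\varepsilon^2$ for some $M$ with $\log M\lesssim\kappa^2$.

**Building a decision tree.** The following proposition is the main step. It is proved in Appendix B.1.

**Proposition B.1.** *Let $\mu=\frac1M\sum_{i=1}^M\delta_{y_i}$. There is a polynomial decision tree $g:\mathbb R^D\to\mathcal H$, with depth and degree $\lesssim\log^{O(1)}(M\Lambda/\varepsilon)$, such that $\|g(x)\|_{\mathcal H}\le2$ for all $x$ and $\mathbb E\|g-f\|_{\mathcal H}^2\le10\varepsilon^2$. Its polynomials depend only on the projection of $x$ onto $\operatorname{span}(y_1,\dots,y_M)$.*

**From the tree to a network.** The next lemma is proved in Appendix B.2.

**Lemma B.2.** *Let $g$ be a polynomial decision tree in at most $M$ standard Gaussian variables, with values in the ball of radius $2$ of a Hilbert space. Suppose that its depth, its degree and $\log(M/\varepsilon)$ are at most an integer $q\ge2$. Then there are a feature map $\phi$ with two hidden layers and vectors $c_a$ such that $\|g-\sum_ac_a\phi_a\|_2\lesssim\varepsilon$. The width, the weights and the norms of the $c_a$ are at most $\exp(q^{O(1)})$.*

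**Reading out the flow map.** The three steps give $\widehat f=\sum_ac_a\phi_a$ with $\mathbb E\|\widehat f-f\|^2_{\mathcal H}\lesssim\varepsilon^2$. Set
$$\widehat w_\lambda=x+\int_0^\lambda\widehat f_s(x)\,ds,\qquad\Psi_{0,t}=\tilde\alpha_t\widehat w_{\lambda(t)}.$$
This has the form (4), and $\sup_\lambda\|\widehat w_\lambda-w_\lambda\|\le\Lambda\|\widehat f-f\|_{\mathcal H}$. We have $\tilde\alpha_t\le1$ and $\tilde\alpha_t^2\dot\lambda(t)\le1$. So (1) and (5) give
$$R(b^*,\Psi)\le\mathbb E\int_0^\Lambda\|\widehat f_\lambda-m_\lambda(\widehat w_\lambda)\|^2d\lambda\le\Lambda(1+\Lambda^2)^2\,\mathbb E\|\widehat f-f\|_{\mathcal H}^2.$$
Replacing $\varepsilon$ by a small constant multiple of $\varepsilon\Lambda^{-5/2}$ proves the theorem. ∎

### B.1 Proof of Proposition B.1

If all atoms coincide, $f$ is constant. Otherwise let $\mathcal D$ be the set of unit vectors $(y_i-y_l)/\|y_i-y_l\|$ with $y_i\ne y_l$. It is symmetric and has at most $M^2$ elements. For $u\in\mathbb C^D$ define
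$$\|u\|_*=\max_{v\in\mathcal D}|\langle u,v\rangle|,$$
where the inner product is extended bilinearly. Then $\|u\|_*\le\|u\|$, with equality for differences of atoms.

**Two subroutines.** The second one is matching pursuit (Mallat and Zhang, 1993).

**Lemma B.3.** *Let $\tau\in(0,1)$.*

*(i) Let $p_1,\dots,p_n$ be polynomials of degree at most $q$. Then $\lceil\log_2n\rceil$ queries of degree $O(q\tau^{-1}\log2n)$ return an index $i$ such that $p_i(x)\ge\max_lp_l(x)-\tau$, provided all $|p_l(x)|\le1$.*

*(ii) Let $B$ be a polynomial map of degree at most $q$. Then $O(\tau^{-2}\log M)$ queries of degree $O(q\tau^{-1}\log M)$ return a vector $\bar B$, determined by the answers, such that $\|B(x)-\bar B\|_*\le\tau$, provided $\|B(x)\|\le1$.*

*Proof.* (i) Give index $l$ the weight $(2+p_l(x))^s$, where $s=\lceil3\tau^{-1}\log2n\rceil$. Repeatedly halve the index set, using one query to keep the heavier half. The last index has at least a fraction $1/(2n)$ of the total weight. Hence $2+p_i\ge(1-\tau/3)(2+\max_lp_l)$, which gives the claim.

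(ii) Start from $\bar B=0$. Apply (i), with tolerance $\tau/2$, to the polynomials $\langle B-\bar B,v\rangle$, $v\in\mathcal D$. For the selected $v$, query whether $\langle B(x)-\bar B,v\rangle\ge\tau/2$. If not, then $\|B(x)-\bar B\|_*\le\tau$ and we stop. If so, add $\tau v/2$ to $\bar B$ and repeat. Each addition decreases $\|B(x)-\bar B\|^2$ by at least $\tau^2/4$, so there are at most $4/\tau^2$ additions. ∎

On inputs that violate its hypothesis, any subroutine below is cut off at its stated number of queries and returns an arbitrary value.

**The grid and the good set.** In this subsection, $\kappa$ denotes the least integer exceeding both $\log(M\Lambda/\varepsilon)$ and a large absolute constant. Numerical inequalities below use that $\kappa$ is large. Put $h=\kappa^{-6}$ and $K=\kappa^4$. Define $0=\lambda_0<\dots<\lambda_J=\Lambda$ by
$$1+\lambda_j=(1+h)^j\wedge(1+\Lambda).$$
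Then $J\le\kappa^8$.

Let $\mathcal G$ consist of those $x$ in the set of Lemma A.2, with $\delta=\varepsilon^2/2$, for which
$$\min_i\|w_{\lambda_j}(x)-\lambda_jy_i\|_*\le\kappa\qquad(0\le j\le J).\tag{8}$$
By Proposition 2.1, condition (8) fails with probability at most $(J+1)M^2e^{-\kappa^2/2}$. So $\gamma(\mathcal G)\ge1-\varepsilon^2$. Also $\Gamma\lesssim\kappa^2$, because $\mathcal I\le\log M$.

**The invariant.** The tree has $J$ stages. A node reached after $j$ stages determines:

- an atom $c$ and a vector $a$;
- polynomial maps $P_1,\dots,P_K$ with $\deg P_k\le k\kappa^9$;
- a continuous, piecewise $C^1$ path $(\widehat w_\lambda(x))_{\lambda\le\lambda_j}$ that starts at $x$, is polynomial in $x$ of degree at most $K\kappa^9$, and satisfies
$$\widehat w_{\lambda_j}(x)=x+a+\sum_{k=1}^KP_k(x).\tag{9}$$

For every $x\in\mathcal G$ that reaches this node, we maintain
$$\sum_{k=1}^K3^k\|P_k(x)\|_*\le\frac jJ\kappa^{-3},\tag{10}$$
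$$\|\widehat w_{\lambda_j}(x)-\lambda_jc\|_*\le4\kappa,\tag{11}$$
$$\|\partial_\lambda\widehat w_\lambda-m_\lambda(\widehat w_\lambda)\|\le e^{-2\kappa^3}\quad\text{for almost every }\lambda\le\lambda_j.\tag{12}$$
By Lemma A.2, (12) implies
$$\|\widehat w_\lambda(x)-w_\lambda(x)\|\le e^{-\kappa^3}\qquad(\lambda\le\lambda_j).\tag{13}$$

At the root take $a=0$, $P_k=0$ and any atom $c$. Then (11) follows from (8). We now describe one stage. Fix $x\in\mathcal G$ at the current node, put $\ell=1+\lambda_j$, and let $\lambda$ range over $[\lambda_j,\lambda_{j+1}]$. Thus $\lambda-\lambda_j\le h\ell$ and $\lambda\le2\ell$.

**Step 1: a local polynomial denoiser.** Define
$$\theta_i(\lambda,u)=\lambda\langle u,y_i-c\rangle-\tfrac12\lambda^2\|y_i-c\|^2.$$
For real $u$,
$$m_\lambda(\lambda c+u)-c=\frac{\sum_ie^{\theta_i}(y_i-c)}{\sum_ie^{\theta_i}},$$
and the atom $c$ contributes $1$ to the denominator. Put
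$$u^0=x+a-\lambda_jc,\qquad\mathcal U=\{u\in\mathbb C^D:\|u-u^0\|_*\le2\kappa^{-3}\}.$$
By (9)–(11), $\|u\|_*\le5\kappa$ on $\mathcal U$. Call $i$ *local* if $\ell\|y_i-c\|\le\kappa^2$.

If $i$ is not local, then $2\ell>\kappa^2$. Hence $\lambda\ge\ell/2$ and $\rho:=\lambda\|y_i-c\|\ge\kappa^2/2$. For real $u\in\mathcal U$ this gives
$$\theta_i\le5\kappa\rho-\rho^2/2\le-\kappa^4/16.\tag{14}$$
If $i$ is local and $u\in\mathcal U$, then
$$|\theta_i(\lambda,u)|\le3\kappa^4,\qquad|\theta_i(\lambda,u)-\theta_i(\lambda_j,u^0)|\le\frac4\kappa+h(5\kappa^3+2\kappa^4)\le\frac5\kappa.\tag{15}$$

Let $\mathsf e$ be the Taylor polynomial of $\exp$ of degree $\kappa^5$. Its error on the disc $|\theta|\le3\kappa^4$ is at most $e^{-\kappa^5}$. Put
$$S(\lambda,u)=\sum_{i\text{ local}}\mathsf e(\theta_i(\lambda,u)),\qquad S^0=S(\lambda_j,u^0).$$
The quantity $S^0$ is a polynomial in $x$ of degree at most $\kappa^5$, and its value lies in $[1/2,e^{5\kappa^4}]$. With $O(\kappa^4)$ queries, the tree finds a power of two $\bar S$ such that $\bar S/2\le S^0\le\bar S$. By (15), on $\mathcal U$,
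$$|S-S^0|\le\tfrac1{10}S^0,\qquad\sum_{i\text{ local}}|\mathsf e(\theta_i)|\le\tfrac{11}{10}S^0,\qquad|1-S/\bar S|\le\tfrac35.$$
Define
$$\mathsf F(\lambda,u)=\frac1{\bar S}\sum_{i\text{ local}}\mathsf e(\theta_i)(y_i-c)\sum_{l=0}^{\kappa^4-1}(1-S/\bar S)^l.$$
This is a polynomial of degree at most $\kappa^9$ in $u$, with coefficients determined by the node. Summing the geometric series and using (14), we obtain
$$\|\mathsf F(\lambda,u)\|\le2\kappa^2/\ell\qquad\text{for }u\in\mathcal U,\tag{16}$$
$$\|c+\mathsf F(\lambda,u)-m_\lambda(\lambda c+u)\|\le e^{-\kappa^4/20}\qquad\text{for real }u\in\mathcal U.\tag{17}$$

**Step 2: a graded solution.** We track degrees with an auxiliary variable, as in the homogenization of arithmetic circuits (Strassen, 1973). For $z\in\mathbb C$ with $|z|<3$, consider
$$\partial_\lambda\xi_\lambda(z)=z\,\mathsf F\Big(\lambda,\;u^0+\sum_{k=1}^Kz^kP_k(x)+\xi_\lambda(z)\Big),\qquad\xi_{\lambda_j}(z)=0.\tag{18}$$
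While $\|\xi_\lambda\|\le\kappa^{-3}$, the argument of $\mathsf F$ lies in $\mathcal U$ by (10). Then (16) gives $\|\xi_\lambda\|\le6\kappa^{-4}<\kappa^{-3}$. So the solution exists on the whole interval, and its argument stays in $\mathcal U$. The right side of (18) is polynomial, so the solution is holomorphic in $z$. Write $\xi_\lambda(z)=\sum_{k\ge1}z^k\xi_{\lambda,k}$. Cauchy's estimates give
$$\|\xi_{\lambda,k}\|\le3^{-k}\kappa^{-3},\qquad\|\partial_\lambda\xi_{\lambda,k}\|\le6\kappa^23^{-k}.\tag{19}$$

Comparing powers of $z$ in (18) defines the $\xi_{\lambda,k}$ recursively as polynomials in $x$, determined by the node. We claim that
$$\deg\xi_{\lambda,k}\le k\kappa^9.$$
Indeed, $\partial_\lambda\xi_{\lambda,k}$ is the coefficient of $z^{k-1}$ in $\mathsf F(\lambda,\cdots)$. Each of its terms has at most $\kappa^9$ factors from $u^0$, which is affine in $x$. The other factors come from $P_l$ or $\xi_{\lambda,l}$, with indices summing to $k-1$. By induction the degree is at most $\kappa^9+(k-1)\kappa^9$.

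Extend the path by
$$\widehat w_\lambda=\widehat w_{\lambda_j}+(\lambda-\lambda_j)c+\sum_{k=1}^K\xi_{\lambda,k}.$$
At $z=1$, equation (18) is real, and $\lambda c$ plus the argument of $\mathsf F$ equals $\widehat w_\lambda+\sum_{k>K}\xi_{\lambda,k}$. By (19), (17) and (5),
$$\|\partial_\lambda\widehat w_\lambda-m_\lambda(\widehat w_\lambda)\|\le3\kappa^23^{-K}+e^{-\kappa^4/20}+\Lambda3^{-K}\le e^{-2\kappa^3}.$$
Thus (12) and (13) extend to $\lambda_{j+1}$. By (10) and (19), we also have $\widehat w_\lambda-\lambda c\in\mathcal U$.

**Step 3: moving known parts into the constant.** For $k\le K$, put $B_k=3^k\kappa^3\xi_{\lambda_{j+1},k}$. By (19), $\|B_k(x)\|\le1$. Lemma B.3(ii) finds constant vectors $\bar B_k$ with $\|B_k(x)-\bar B_k\|_*\le1/(JK)$. Update
$$P_k\leftarrow P_k+3^{-k}\kappa^{-3}(B_k-\bar B_k),\qquad a\leftarrow a+(\lambda_{j+1}-\lambda_j)c+\sum_{k=1}^K3^{-k}\kappa^{-3}\bar B_k.$$
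Then (9) holds at $\lambda_{j+1}$, and the degree bounds are unchanged. The left side of (10) grows by at most $\kappa^{-3}/J$, as required.

**Step 4: moving the center.** Write $\lambda=\lambda_{j+1}$ and $\widehat w=\widehat w_\lambda(x)$. By (8) and (13), some atom $y^*$ satisfies $\|\widehat w-\lambda y^*\|_*\le\kappa+1$. Since $\|\widehat w-\lambda c\|_*\le5\kappa$, we get $\lambda\|y^*-c\|\le7\kappa$. Thus $\ell\|y^*-c\|\le2+7\kappa$, and $y^*$ is local.

By (15) and Lemma B.3(i), the tree can find a local $i$ that maximizes $\theta_i(\lambda,\widehat w-\lambda c)$ up to an additive error of $1$. Put $\rho=\lambda\|y_i-y^*\|$. Comparison with $y^*$ gives
$$-1\le\lambda\langle\widehat w-\lambda y^*,y_i-y^*\rangle-\rho^2/2\le(\kappa+1)\rho-\rho^2/2.$$
Hence $\rho\le2\kappa+3$, and $\|\widehat w-\lambda y_i\|_*\le3\kappa+4\le4\kappa$. Taking $y_i$ as the new center restores (11).

**The leaves.** After $J$ stages, $Q(x)=(\partial_\lambda\widehat w_\lambda(x))_{\lambda\le\Lambda}$ is an $\mathcal H$-valued polynomial. Make one last query: output $Q(x)$ if $\|Q(x)\|_{\mathcal H}^2\le4$, and $0$ otherwise. On $\mathcal G$, the bounds (12), (13) and (5) give $\|Q-f\|_{\mathcal H}\le\varepsilon$. Outside $\mathcal G$ the error is at most $3$. The mean squared error is therefore at most $10\varepsilon^2$.

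Every stage uses $\kappa^{O(1)}$ queries of degree $\kappa^{O(1)}$. The input enters all queries and leaves only through inner products with atoms. ∎

### B.2 Proof of Lemma B.2

Call a quantity *moderate* if it is at most $\exp(q^{O(1)})$. The exponent may increase finitely many times during the proof.

**Reduction to one leaf.** Write $g=\sum_v\mathbf 1_{\Omega_v}Q_v$, a sum over at most $2^q$ leaves. Discarding the leaves with $\gamma(\Omega_v)\le\varepsilon^22^{-q}$ costs at most $2\varepsilon$ in $L^2$.

For a remaining leaf, the polynomial $\|Q_v\|^2$ is at most $4$ on a set of measure at least $\varepsilon^22^{-q}$. By Lemma G.1(i), $\|Q_v\|_2$ is moderate. Expand $Q_v$ in the orthonormal Hermite basis. There are at most $(M+1)^q$ terms, with coefficients of moderate norm.

Networks can be placed side by side. It therefore suffices to approximate
$$p_0\prod_{l=1}^k\mathbf 1[p_l>0],\qquad k\le q,\quad\deg p_l\le q,\quad\|p_l\|_2=1,\tag{20}$$
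to any given accuracy $\eta$ with $1/\eta$ moderate. Here we removed queries of the zero polynomial and ignored null sets.

**Reduction to cosines.** For $T\ge1$, let $g_0$ be the triangle wave of period $4T$ with $g_0(s)=s$ on $[-T,T]$. Then $|g_0(s)|\le|s|$. Put $g_1=\min\{1,T(g_0)_+\}$. The function
$$g_0(p_0)\prod_{l=1}^kg_1(p_l)$$
equals (20) on the event that $1/T\le|p_l|\le T$ for all $l$. The two functions always differ by at most $2|p_0|$. By Lemma G.1 and Chebyshev's inequality, their $L^2$ distance is at most
$$2\cdot3^{q/2}\big[(q+1)(CqT^{-1/q}+T^{-2})\big]^{1/4}.$$
This is below $\eta/3$ for a moderate $T$.

The functions $g_0$ and $g_1$ are periodic, with moderate period and Lipschitz constant. Replacing them by Fejér means of moderate degree changes the product by at most $\eta/3$, uniformly. The new product is a sum of moderately many terms $c\cos p$. Each $c$ is moderate, and each $p$ is an affine combination of $p_0,\dots,p_k$ with moderate coefficients.

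**The two layers.** Such a $p$ has degree at most $q$ and moderate norm. It is therefore a sum of moderately many monomials with moderate coefficients. The polarization identity
$$t_1\cdots t_r=\frac1{2^rr!}\sum_{s\in\{\pm1\}^r}s_1\cdots s_r(s_1t_1+\dots+s_rt_r)^r$$
expresses each monomial through powers of Gaussian linear forms of variance at most $q^2$. Interpolate each power piecewise linearly on a moderate interval, and extend it by constants. This gives a one-hidden-layer ReLU network $\widehat p$, with moderate width and weights, that approximates $p$ in $L^2$ to any inverse moderate accuracy.

For the second layer, interpolate the cosine in the same way and apply the result to $\widehat p$. The cosine is $1$-Lipschitz and its interpolant is bounded by $1$. Chebyshev's inequality controls the event that $\widehat p$ leaves the interpolation interval. So $\cos p$ is also approximated to any inverse moderate accuracy, which proves the lemma for ReLU.

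Finally, $|\mathrm{GELU}(st)/s-t_+|\le1/s$ for all $t$ and all $s>0$. A moderate $s$ transfers the construction to GELU. ∎

## C Proof of Theorem 3.2

We show that the end of the trajectory contributes little, with a bound free of $D$. As before, $f_\lambda=m_\lambda(w_\lambda)$.

Along the flow, the exponent $\lambda\langle w_\lambda,y\rangle-\lambda^2\|y\|^2/2$ has derivative $\langle w_\lambda-\lambda y,y-f_\lambda\rangle$, up to a term independent of $y$. In the notation of Appendix A.2, this gives
$$\partial_\lambda f_\lambda=\mathbb E\big[(Y-m_\lambda(V))\langle Z,Y-m_\lambda(V)\rangle\mid V=w_\lambda\big].$$
By Jensen's and Hölder's inequalities,
$$\|\partial_\lambda f_\lambda\|_2\le\|Y-Y'\|_4\,\|\langle Z,Y-Y'\rangle\|_4.$$
Moreover, $\lambda\langle Z,Y-Y'\rangle=\imath-\imath'-\lambda^2\|Y-Y'\|^2/2$. By Lemma A.1, each term on the right has $L^4$ norm $\lesssim1+\mathcal I(\lambda)$. Put $a=d_*\log A$. For $\lambda\ge1$ we obtain
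$$\|\partial_\lambda f_\lambda\|_2\lesssim(1+\mathcal I(\lambda))^{3/2}\lambda^{-2}\lesssim a^{3/2}\lambda^{-3/2}.$$

Thus $f_\lambda$ has an $L^2$ limit $f_\infty$, and $\|f_\lambda-f_\infty\|_2\lesssim a^{3/2}\lambda^{-1/2}$ for all $\lambda>0$. For $\sigma=0$, Proposition 2.1 now shows that $\Psi^*$ exists and equals $f_\infty$. Together with (2), this gives
$$\|\Psi^*-\sigma\,\mathrm{id}-f_\infty\|_2\lesssim a^{3/2}\sqrt\sigma\qquad(0\le\sigma\le1).\tag{21}$$
The function $f_\infty$ does not depend on $\sigma$.

Let $\sigma_0=c\varepsilon^2/a^3$, with $c$ a small absolute constant. Apply Theorem 3.3 at noise level $\sigma\vee\sigma_0$ with accuracy $\varepsilon/2$, and take $F=C_1\phi$. If $\sigma<\sigma_0$, then (21) bounds the additional error by $\varepsilon/2$. The size bound follows from $\mathcal I(1/\sigma_0)\le1+d_*\log(A/\sigma_0)$. ∎

## D Proof of Theorem 3.4

Let $n=\lfloor(D-1)/2\rfloor$, and write $x=(x_0,x_+,x_-)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$. If $D$ is even, the data vanish in the remaining coordinate, and we condition on that coordinate of $x$.

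Multiplying the support of a measure by $s$ replaces $w_\lambda$ by $w_{s\lambda}$. We may therefore work first in a ball of radius $\sqrt2$, and rescale at the end.

**A flow with a sharp transition.** Let $\vartheta$ be uniform on $\mathbb S^{n-1}$. Let $\mu^\circ$ be the equal mixture of the laws of $(1,\vartheta,0)$ and $(-1,0,\vartheta)$. Put $\psi(s)=\log\mathbb Ee^{s\vartheta_1}$. This function is convex and even, and
$$\psi'(1)=\frac{\mathbb E[\vartheta_1\sinh\vartheta_1]}{\mathbb E\cosh\vartheta_1}\ge\frac1{2n}.$$
Let $v$ be the first coordinate of the flow, and let $r_\pm$ be the norms of its two other blocks. They satisfy
$$\dot v=\tanh\zeta,\qquad\dot r_\pm=\frac{1\pm\tanh\zeta}2\,\psi'(\lambda r_\pm),\qquad\zeta=\lambda v+\frac{\psi(\lambda r_+)-\psi(\lambda r_-)}2.$$

Put $\tau=n^{-3}$, and start from $v=0$, $r_-\ge1$ and $r_+-r_-\ge\tau$. While $r_+>r_-$, we have $\dot v\ge\tanh(\lambda v)$, so $v\ge0$. Then $\zeta\ge0$ and $\dot r_+\ge\dot r_-\ge0$. Consequently the initial inequalities on $r_\pm$ persist.

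On $[1,2]$ we have $\zeta\ge\tau/(4n)$. Since $\tanh\zeta\ge(\zeta\wedge1)/2$, it follows that $v(2)\ge\tau/(8n)$. Afterwards $\dot v\ge(\lambda v\wedge1)/2$. Hence $\lambda v\ge1$ from time $\lambda_*=2\sqrt{1+\log(8n/\tau)}$ onwards. At $\Lambda=\lambda_*+4$ we have $v\ge2$. Note that $e^{\Lambda^2}=n^{O(1)}$.

For a general initial point, define $G(x)=v(\Lambda)-x_0$. Then $|G|\le\Lambda$, and $G$ depends only on $(x_0,\|x_+\|,\|x_-\|)$. The flow is $e^{\Lambda^2}$-Lipschitz and commutes with $(x_0,x_+,x_-)\mapsto(-x_0,x_-,x_+)$. So if $|x_0|\le e^{-\Lambda^2}/2$ and $\|x_\pm\|\ge1$, then
$$G\ge1\ \text{ when }\|x_+\|-\|x_-\|\ge\tau,\qquad G\le-1\ \text{ when }\|x_-\|-\|x_+\|\ge\tau.\tag{22}$$

**The transition has high degree.** Write $x_\pm=(a\pm a')/\sqrt2$, where $a$ and $a'$ are independent standard Gaussian vectors. Condition on values of $x_0,\|a\|,\|a'\|$ with
$$|x_0|\le e^{-\Lambda^2}/2,\qquad\|a\|,\|a'\|\in[\sqrt n/2,\,2\sqrt n].$$
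This event has probability at least $n^{-O(1)}$. The directions of $a$ and $a'$ remain independent and uniform. Let $t$ be their inner product, with law $\omega$. Then
$$\|x_\pm\|^2=\tfrac12(\|a\|^2+\|a'\|^2)\pm\|a\|\|a'\|t,$$
so $G=h(t)$ for some function $h$. For $t\in[\tau,2\tau]$, we have $\|x_+\|-\|x_-\|\ge\sqrt n\,\tau/8$ and $\|x_-\|^2\ge n/8$. For large $n$, (22) gives $h\ge1$ on $[\tau,2\tau]$ and $h\le-1$ on $[-2\tau,-\tau]$.

Let $p$ be the projection of $h$ in $L^2(\omega)$ onto polynomials of degree less than $n$. By Lemma G.2(iii), $\int(1-t^2)p'^2\,d\omega\le2n^2\Lambda^2$. For large $n$, the density of $(1-t^2)\,\omega(dt)$ is at least $1$ on $[-2\tau,2\tau]$. By Cauchy–Schwarz,
$$|p(t)-p(-t)|\le\sqrt{8\tau}\,n\Lambda\le1\qquad(0\le t\le2\tau).$$
Thus $|(h-p)(t)|+|(h-p)(-t)|\ge1$ on $[\tau,2\tau]$. If $h_l$ denotes the Gegenbauer component of $h$ of degree $l$, then
$$\sum_{l\ge n}\|h_l\|_{L^2(\omega)}^2=\|h-p\|^2_{L^2(\omega)}\ge\tau/2.$$

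**A rank bound.** We use the decomposition of Daniely (2017). Let $\mathbb H_l$ be the space of spherical harmonics of degree $l$, and view elements of $\mathbb H_l\otimes\mathbb H_l$ as matrices. By Lemma G.2(ii), the component of $G$ in this space is a multiple of the identity, with Frobenius norm $\|h_l\|_{L^2(\omega)}$.

After conditioning, a ridge function of $x$ depends on one linear form in each of the two directions. By Lemma G.2(i), its component in $\mathbb H_l\otimes\mathbb H_l$ has rank at most one. So the component of a sum $N$ of $k$ continuous ridge functions has rank at most $k$. The Eckart–Young theorem bounds the conditional mean of $(G-N)^2$ from below by
$$\sum_{l\ge n}\|h_l\|_{L^2(\omega)}^2\Big(1-\frac k{\dim\mathbb H_l}\Big).$$
For $l\ge n$ we have $\dim\mathbb H_l\ge\binom{2n-2}{n-2}\ge2^{n-2}$. If $k\le2^{n-3}$, the sum is at least $\tau/4$. Removing the conditioning gives
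$$\|G-N\|_2\ge n^{-C_0}\tag{23}$$
for an absolute constant $C_0$.

**Replacing the spheres by a curve.** Take the points $y_1,\dots,y_M$ that Lemma A.3 provides for $\mu^\circ$, after rescaling. Choose a smooth $\chi:\mathbb R\to[0,1]$, supported in $(0,1)$, that equals $1$ on a set of measure at least $1-1/M$ and satisfies $|\chi^{(k)}|\le C_kM^k$. Put
$$g(u)=\sum_{i=1}^M\chi(Mu-i+1)\,y_i.$$
The law of $g(U)$ is within total variation distance $1/M$ of the empirical measure. Let $\tilde w$ be its flow. Lemma A.3, (7) and the bound $\|\tilde w_\Lambda-w_\Lambda\|\lesssim\Lambda$ give
$$\|\tilde w_\Lambda-w_\Lambda\|_2^2\le e^{O(\Lambda^2)}M^{-1/2}\le n^{-2C_0}/4$$
for some $M=n^{O(1)}$.

Finally, let $s=c_\beta M^{-2\lceil\beta\rceil}$, $g^*=sg$ and $\sigma=s/\Lambda$. For small $c_\beta>0$, the curve $g^*$ has the required bounds. Its flow map is $\Psi^*=\sigma\tilde w_\Lambda$.

Take the first coordinate of $\Theta x+F(x)$, divide it by $\sigma$ and subtract $x_0$. The result is a sum of at most $2^{D/3}+1\le2^{n-3}$ ridge functions. By (23),
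$$\|\Theta\,\mathrm{id}+F-\Psi^*\|_2\ge\sigma n^{-C_0}/2\ge D^{-C_\beta}.\qquad∎$$

## E Proof of Theorem 3.5

Call a quantity *polynomial* if it is at most $(e^{\Lambda^2}/\varepsilon)^{O(1)}$. By Lemma A.3, (7) and $\mathcal I(\Lambda)\le\Lambda^2$, we may assume that $\mu$ is uniform on polynomially many atoms $y_1,\dots,y_M$. Here we use that two flow maps of the form (2) differ by at most $2$, so an $L^1$ bound gives an $L^2$ bound.

Split $[0,\Lambda]$ into $J=\lceil50\Lambda^2\rceil$ equal intervals. For each one, we approximate the displacement of the flow by a block of constant depth. The construction samples terms of a series, in the spirit of Penent and Privault (2022).

**A series of bounded total weight.** A *graph moment* is a scalar or vector function of $w$ of the form
$$\pm\mathbb E\prod_{(a,b)\in\mathcal E}\langle Y_a,Y_b\rangle\qquad\text{or}\qquad\pm\mathbb E\Big[Y_1\prod_{(a,b)\in\mathcal E}\langle Y_a,Y_b\rangle\Big].$$
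Here $Y_1,\dots,Y_k$ are independent, $Y_a\sim\pi_{s_a,w}$ for some $s_a\in[0,\Lambda]$, and $\mathcal E$ is a set of pairs of distinct indices. The *size* of the moment is $k+|\mathcal E|$. The constant $1$ has size $0$.

Let $[f]$ be the infimum of $\sum_l\rho_l2^{\operatorname{size}(g_l)}$ over representations $f=\sum_l\rho_lg_l$ by graph moments, with $\rho_l\ge0$. This quantity is countably subadditive and dominates the supremum norm. Taking disjoint unions of graphs shows that $[fg]\le[f][g]$ when one factor is scalar. For a vector function $v$, adding one vertex and $k$ edges shows that
$$\Big[\int\langle v,y\rangle^kd\pi_{s,w}\Big]\le2(2[v])^k,\qquad\Big[\int y\,\langle v,y\rangle^kd\pi_{s,w}\Big]\le2(2[v])^k.$$

Suppose that $[v]\le1/(10\Lambda)$, and consider
$$m_s(w+v)=\frac{\int y\,e^{s\langle v,y\rangle}d\pi_{s,w}}{\int e^{s\langle v,y\rangle}d\pi_{s,w}}.$$
The numerator has $[\,\cdot\,]\le2e^{1/5}$. The denominator is $1+f$ with $[f]\le2(e^{1/5}-1)<1/2$. The geometric series gives $[m_s(w+v)]<5$.

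An interval has length at most $1/(50\Lambda)$. By induction on its steps, every Euler scheme across the interval has a displacement $v(w)$ with $[v]<1/(10\Lambda)$. These displacements converge pointwise and boundedly to the exact one.

Let $\eta>0$. Choose a scheme with $L^2$ error at most $\eta$ under the law of the block's input, and a representation of weight at most $1/(10\Lambda)$. Discard the moments of size greater than $\log_2(1/\eta)$, at a further cost of $\eta$. The remaining coefficients sum to some $\bar\rho\le1/(10\Lambda)$.

**Sampling the series.** Draw a moment with probability $\rho_l/\bar\rho$. Generate each $Y_a$ by comparing an independent uniform variable with the cumulative sums of $\pi_{s_a,w}$. Evaluate the signed product and multiply it by $\bar\rho$. This is an unbiased estimate of the truncated series, of norm at most $\bar\rho$. The average of $\lceil\eta^{-2}\rceil$ independent copies has mean squared error at most $\eta^2$ for every $w$. The sampled moments and uniform variables do not depend on $w$, so they can be stored in the weights.

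**Implementation at constant depth.** Each block will output a vector of norm at most $1/(10\Lambda)$, so its input $w$ satisfies $\|w-x\|\lesssim\Lambda$. With probability at least $1-\eta^2$, all $|\langle x,y_i\rangle|$ are at most $\sqrt{2\log(2M/\eta^2)}$. On this event all posterior exponents are $O(\Lambda^2+\log(M/\eta))$. If $1/\eta$ is polynomial, each of the following operations takes a constant number of ReLU layers of polynomial width.

1. Compute nonnegative approximations of the posterior weights, to inverse polynomial accuracy, by piecewise linear versions of $\exp$, $\log$ and $\exp$.
2. Apply steep monotone ramps to their cumulative sums and take differences. This gives $\chi_{a,i}\ge0$ with $\sum_i\chi_{a,i}\le1$. We have $\chi_{a,i}=1$ for the sampled index and $0$ otherwise, unless the uniform variable lies near a cumulative sum. Polynomial precision makes the total probability of such exceptions at most $\eta^2$.
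3. Compute the pair indicators $(\chi_{a,i}+\chi_{b,l}-1)_+$. Linear combinations of them give $\sum_{\mathcal E}\log(|\langle Y_a,Y_b\rangle|\vee\eta)$ and the number of negative factors. Two piecewise linear functions then give the magnitude of the product, up to $O(\eta)$, and its sign.
4. Clip the sign to the interval whose radius is the magnitude, which gives the signed product. Clip this to $[-\chi_{1,i},\chi_{1,i}]$ and use the result as the coefficient of $y_i$. Clipping $t$ to $[-r,r]$ is the map $(t+r)_+-(t-r)_+-r$.

By the last operation, the output has norm at most $\bar\rho$ on every input. Averaging over the stored randomness shows that some choice has $L^2$ error $O(\eta)$ under the law of the block's input. Choose the blocks in order. Between blocks we store the numbers $\langle x,y_i\rangle$ and the coefficients of $w-x$, so the width does not depend on $D$.

The exact flow over any subinterval of $[0,\Lambda]$ is $e^{\Lambda^2/2}$-Lipschitz. The total error is thus $O(Je^{\Lambda^2/2}\eta)$, and a polynomial $1/\eta$ suffices. GELU is treated as in Appendix B.2. ∎

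## F Proof of Theorem 3.6

Apply Lemma A.2 with $\delta=\varepsilon^2/16$. The number $\Gamma\lesssim\kappa^2$ can be taken to be the same for all $\nu\in\mathcal M$. Put $\eta=(\varepsilon e^{-\Gamma}/(12\Lambda))^2$.

By Theorem 3.3 there is a width $W$, with $\log W\lesssim\kappa^{O(1)}$, such that every $\nu\in\mathcal M$ has a map (4) with $R(b_\nu,\Psi)\le\eta$. Comparison with these pairs shows that $\widehat\nu$ minimizes the first term of (3) up to $2\eta$. Comparison with the pair for $\nu=\widehat\nu$ gives $R(b_{\widehat\nu},\widehat\Psi)\le2\eta$.

Write $\widehat\Psi_{0,t}=\tilde\alpha_t\widehat w_{\lambda(t)}$, and let $\Delta$ be the defect of $\widehat w$ relative to $\widehat\nu$. Since $\tilde\alpha_t^2\ge\sigma^2/2$, identity (1) gives $\|\Delta\|_2\le2\Lambda\sqrt\eta$.

By (5), we always have $\|\widehat\Psi_{0,1}(x)-\Psi^{\widehat\nu}(x)\|\le2+\Delta$. On the set of Lemma A.2, this error is at most $3e^\Gamma\Delta$, whether or not $e^\Gamma\Delta<1$. Therefore
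$$\|\widehat\Psi_{0,1}-\Psi^{\widehat\nu}\|_2\le6e^\Gamma\Lambda\sqrt\eta+2\sqrt\delta=\varepsilon.$$
Since $\Psi^{\widehat\nu}(X_0)\sim\mathsf p_{\widehat\nu}$, the Wasserstein bound follows from the triangle inequality. ∎

## G Tools from probability theory and harmonic analysis

**Lemma G.1.** *Let $p$ be a nonzero real polynomial of degree at most $q\ge1$ in standard Gaussian variables.*

*(i) (Carbery and Wright, 2001.) For an absolute constant $C$ and all $\tau>0$, $\ \mathbb P(|p|\le\tau\|p\|_2)\le Cq\tau^{1/q}$.*

*(ii) (Hypercontractivity; Janson, 1997, Chapter 5.) $\|p\|_4\le3^{q/2}\|p\|_2$.*

**Lemma G.2** (see Atkinson and Han, 2012, Chapters 2 and 3). *Let $n\ge3$. Equip $\mathbb S^{n-1}$ with its uniform probability measure, and let $\omega$ be the law of one coordinate.*

*(i) $L^2(\mathbb S^{n-1})$ is the orthogonal sum of the rotation invariant spaces $\mathbb H_l$, and $\dim\mathbb H_l\ge\binom{l+n-2}{n-2}$. The elements of $\mathbb H_l$ invariant under all orthogonal maps that fix a given unit vector form a one-dimensional space.*

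*(ii) If $(e_k)$ is an orthonormal basis of $\mathbb H_l$, then $\sum_ke_k(u)e_k(u')$ is a multiple of $C_l(\langle u,u'\rangle)$. Here $C_l$ is the orthogonal (Gegenbauer) polynomial of degree $l$ for $\omega$.*

*(iii) Every polynomial $p$ of degree at most $l$ satisfies $\int(1-t^2)p'(t)^2\,d\omega\le l(l+n-2)\int p^2\,d\omega$.*
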